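# Recovering the Graph of a Graph-induced Operator-valued Kernel: Identifiability, Minimax Rates and a Closed-form Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph-induced operator-valued kernel (OVK) predicts an output function from $p$ input functions through a Gaussian kernel with metric $M=L+D$, where $L$ is the Laplacian of a graph on the inputs and $D$ is diagonal. The fitted graph is meant to be interpreted, but it has not been known whether the data determine it. We show that every nonzero regression map in the model determines its graph, which is false for vector inputs. We then find the minimax rate for every linear functional of $M$, for all Gaussian input laws and for a broad class of laws with independent scores. The bounds match without logarithmic gaps, and their constants do not depend on $p$. If the input covariance has eigenvalues of order $k^{-a}$, edge weights can be estimated at the rate $n^{-1/(4a)}$ and no faster. For inputs of bounded total variance, recovering edges of weight $w$ takes order $p^2w^{-4a}\log p$ samples, however sparse the graph is. For fixed $p$, the optimal rate is attained by a closed-form estimator that solves one linear system and does not use the input law. Finally, the joint objective of Saha and Balamurugan recovers the graph when its smoothness penalty vanishes quickly enough. With a fixed penalty, its minimizers approach a set of graphs that does not depend on the outputs.

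## 1 Introduction

Many-to-one function-to-function regression asks for a map $F$ from $p$ input functions to an output function. Consider the daily water-level curves of $p$ tributaries, used to predict the discharge curve of a river. A hydrologist wants accurate predictions, and also wants to know which tributaries act together.

Saha & Balamurugan (2024) address both aims with a graph-induced OVK. They place a graph on the inputs, build a Gaussian kernel from its Laplacian, and fit the graph and $F$ by alternating minimization. Their theory concerns prediction, while the learned edges are assessed by inspection. This leaves open whether there is a graph to be found, how much data finding it takes, and whether it can be found without solving a nonconvex problem.

There are two reasons to expect negative answers. First, the reproducing kernel Hilbert space (RKHS) of every nondegenerate metric is dense in $L^2$, so every graph can fit the data. Second, Gaussian RKHSs on $\mathbb R^d$ are nested, so a function that belongs to one of them belongs to a continuum of others.

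The second reason disappears for functional inputs. The Hessian of a member $F$ of the RKHS equals $-2MF$ plus a Hilbert–Schmidt remainder, and averaging over $N$ orthogonal directions reduces the remainder to order $N^{-1/2}$. The statistical question is how many directions $n$ samples can resolve.

**Contributions:**

- We prove that the RKHSs of distinct graphs intersect only in zero (Proposition 5.1).
- We give an explicit quadratic form that determines the minimax rate of graph estimation, up to constants independent of $p$ (Theorem 6.1).
- We construct a closed-form estimator that attains this rate for fixed $p$ and is consistent for every input law of full support (Theorem 6.2). It comes with finite-sample confidence intervals for edges (Proposition 6.4).
- We identify a regime in which the original joint objective recovers the graph, and one in which it ignores the outputs (Theorem 6.8).
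- We derive a criterion for consistency, a universal $n^{-1/4}$ barrier, and the sample complexity of exact edge recovery (Section 7).

## 2 Paper Organization

Sections 3 and 4 cover earlier work and notation. Section 5 proves identifiability and derives the estimator. Section 6 states and proves the error bounds, and Section 7 evaluates them for concrete inputs. Section 8 concludes. Technical proofs appear in Appendix A.

## 3 Related Work

**Functional Regression**: OVKs for functional outputs are developed in (Kadri et al., 2016). The model studied here is due to Saha & Balamurugan (2024). Bounds for learned Gaussian kernels, such as (Ying & Zhou, 2007; Ying & Campbell, 2010), control prediction error and do not concern the kernel parameter itself.

**Graph and Metric Learning**: Functional graphical models (Qiao et al., 2019) recover conditional dependence among the inputs, which does not involve an output. For vector inputs, learned metrics recover the predictive subspace (Fukumizu et al., 2009; Chen et al., 2023), that is, the range of the metric and not its entries. Gaussian lengthscales can be estimated consistently when the response is a draw from the Gaussian process (Loh & Lam, 2000). For a fixed univariate response, Pramanick & Karvonen (2026) prove one-sided bounds and note that nestedness prevents more. To our knowledge, no earlier result recovers the full metric from a fixed regression map.

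**Tools**: Averaging second derivatives over many directions is the idea of the Lévy Laplacian, and treating $\|x\|^2$ as a separate variable is classical in that theory (Feller, 2005). We use matrix versions of both. Estimating Hessians by Stein's identity goes back to Li (1992), and we use the zero-bias transform of Goldstein & Reinert (1997). The bias–variance view of linear estimators follows Donoho (1994), and comparing optimal weights with oracle weights follows Hirshberg & Wager (2021).

## 4 Notations

Let $\mathcal X=(L^2([0,1]))^p$ and $\mathcal Y=L^2([0,1])$, and let $\mathbb S$ be the space of symmetric $p\times p$ matrices. A matrix $\Delta\in\mathbb S$ acts on $\mathcal X$ by $(\Delta x)_i=\sum_j\Delta_{ij}x_j$, and $x^\top\Delta x=\langle x,\Delta x\rangle$.

Unmarked norms are Hilbert norms, hence Frobenius or Hilbert–Schmidt norms for matrices and operators. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. A derivative $\nabla^jg$ carries the norm of a multilinear map. The operator $f\otimes g$ sends $u$ to $\langle g,u\rangle f$.

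The Gram matrix of $x\in\mathcal X$ is $\Gamma(x)=[\langle x_i,x_j\rangle]_{i,j=1}^p$. Thus $x^\top\Delta x=\langle\Delta,\Gamma(x)\rangle$ and $\|\Gamma(x)\|\le\|x\|^2$. For a symmetric finite-rank operator $B=\sum_jb_jf_j\otimes f_j$, we write

$$\nabla^2g(x)[B]=\sum_jb_j\nabla^2g(x)[f_j,f_j],\qquad \operatorname{ptr}B=\sum_jb_j\Gamma(f_j).$$

This partial trace satisfies $\langle\operatorname{ptr}B,\Delta\rangle=\operatorname{tr}(B\Delta)$.

## 5 Graph Recovery based on Functional Inputs

### 5.1 Identifiability of the Graph Structure

Fix a nonzero compact positive semi-definite operator $T$ on $\mathcal Y$ with $\|T\|_{\rm op}\le1$. The exponential-kernel integral operator of Saha & Balamurugan (2024) has these properties and is injective.

**Definition 5.1 (Graph-induced OVK).** For $M\succeq0$ let

$$k_M(x,x')=e^{-(x-x')^\top M(x-x')},\qquad K_M(x,x')=k_M(x,x')\,T.\tag{1}$$

The RKHS of $K_M$ is $\mathcal H_M$, with norm $\|\cdot\|_M$. The kernel is graph-induced if $M=L+D$, where $L$ is a weighted Laplacian and $D$ is a nonnegative diagonal matrix.

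The bandwidth is absorbed into $M$. The edge weights $w_{ij}=-M_{ij}$ and the entries of $D=\operatorname{diag}(M\mathbf 1)$ all have the form $\langle E,M\rangle$ with $E\in\mathbb S$.

Let $\varphi_M$ be any feature map of $k_M$. Any two such maps differ by a linear isometry of their closed spans. The space $\mathcal H_M$ consists of the maps $T^{1/2}\Theta_0\varphi_M$ with $\Theta_0$ Hilbert–Schmidt, normed by the least possible $\|\Theta_0\|$. Hence every $F\in\mathcal H_M$ can be written as

$$F=\Theta\varphi_M,\qquad\|\Theta\|\le\|F\|_M.\tag{2}$$

In particular $\|F(x)\|\le\|F\|_M$.

**Proposition 5.1.** Let $g=\Theta\varphi_M$, where $\Theta$ is a bounded linear map into a Hilbert space. Then $g$ is smooth and $\|\nabla^jg\|\le C_j\|\Theta\|_{\rm op}\|M\|_{\rm op}^{j/2}$. For every symmetric finite-rank $B$,

$$\big\|\nabla^2g(x)[B]+2\langle\operatorname{ptr}B,M\rangle g(x)\big\|\le\sqrt8\,\|\Theta\|_{\rm op}\|M\|_{\rm op}\|B\|.\tag{3}$$

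Consequently $\mathcal H_M\cap\mathcal H_{M'}=\{0\}$ whenever $M\ne M'$.

*Proof.* Let $W$ be an isonormal Gaussian process on $\mathcal X$. We may take $\varphi_M(x)=\exp(\mathrm i\sqrt2\,W(M^{1/2}x))$, regarding complex $L^2$ as a real Hilbert space. Each derivative multiplies $\varphi_M$ by a Gaussian variable, so Hölder's inequality gives the derivative bounds.

Moreover $\nabla^2\varphi_M[B]=-2q\varphi_M$, where $q=\sum_jb_jW(M^{1/2}f_j)^2$. This variable has mean $\langle\operatorname{ptr}B,M\rangle$ and variance $2\|M^{1/2}BM^{1/2}\|^2$. Since $|\varphi_M|=1$ pointwise, (3) follows.

Let $\Pi_N$ apply one rank-$N$ orthogonal projection to each input function, and put $B_N=E\Pi_N/N$. Then $\operatorname{ptr}B_N=E$ and $\|B_N\|=\|E\|/\sqrt N$. For $F\in\mathcal H_M$ we get $\nabla^2F(x)[B_N]\to-2\langle E,M\rangle F(x)$. So a nonzero $F$ determines $M$. ∎

### 5.2 Lifting to a Single Kernel

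From now on $0\preceq M\preceq I$. A known bound $M\preceq bI$ reduces to this case on replacing $x$ by $\sqrt b\,x$.

We treat the Gram matrix as an additional variable. For $z=(x,S)\in\mathcal X\oplus\mathbb S$, let $\phi(z)\in\mathcal G$ be a feature map of $e^{-\|z-z'\|^2}$. Let $\partial_E$ denote differentiation in $S$ along $E$, and put

$$z(x)=(x,\Gamma(x)),\qquad h(z)=e^{-\|z\|^2},\qquad\phi_E(z)=-\partial_E\phi(z)-2\langle E,S\rangle\phi(z).$$

**Lemma 5.2.** For $F\in\mathcal H_M$ there is a linear map $\Phi:\mathcal G\to\mathcal Y$ with $\|\Phi\|\le e^{p/4}\|F\|_M$ such that

$$\Phi\phi(z(x))=h(z(x))F(x),\qquad\Phi\phi_E(z)=\langle E,M\rangle\,\Phi\phi(z).\tag{4}$$

*Proof.* The map $\varphi_M\otimes\varphi_{I-M}$ is a feature map of $k_I$. Applying $\Theta$ from (2) to the first factor and $\langle\varphi_{I-M}(0),\cdot\rangle$ to the second gives

$$e^{-x^\top(I-M)x}F(x)=\Theta'\varphi_I(x),\qquad\|\Theta'\|\le\|F\|_M.\tag{5}$$

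Next, $e^{-\|S\|^2-\langle M,S\rangle}=e^{\|M\|^2/4}e^{-\|S+M/2\|^2}$ is a multiple of a Gaussian kernel section on $\mathbb S$. Taking tensor products gives $\Phi$ with the stated norm and

$$\Phi\phi(x,S)=e^{-x^\top(I-M)x}F(x)\,e^{-\|S\|^2-\langle M,S\rangle}.$$

Setting $S=\Gamma(x)$ gives the first identity in (4). Differentiating in $S$ gives the second. ∎

All graphs now share one RKHS, and $-M/2$ appears as the center of a Gaussian bump in $S$.

### 5.3 A Closed-form Estimator

Given samples $(x^{(i)},y^{(i)})_{i=1}^n$, write $z_i=z(x^{(i)})$, $\phi_i=\phi(z_i)$ and $h_i=h(z_i)$.

---

**Algorithm 1 Graph Recovery by One Ridge Regression**

**Input:** the samples and $\lambda>0$

1. Set $\mathbf K=[e^{-\|z_i-z_j\|^2}]_{i,j=1}^n$, $\mathbf H=\operatorname{diag}(h_1,\dots,h_n)$ and $\mathbf y=(y^{(i)})_i\in\mathcal Y^n$.
2. Solve $(\mathbf K+\lambda I)\mathbf u=\mathbf H\mathbf y$, and set $\mathbf v=\mathbf K\mathbf H\mathbf K\mathbf H^2\mathbf y$.

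**Output:**
$$\widehat M=-\frac{2\sum_j\langle u_j,v_j\rangle\,\Gamma(x^{(j)})}{\langle\mathbf H^2\mathbf y,\mathbf K\mathbf H^2\mathbf y\rangle},$$
or $\widehat M=0$ if the denominator vanishes.

---

To interpret the output, let $\widehat\Phi=\sum_ju_j\otimes\phi_j$ be the ridge estimate of $\Phi$, and put

$$\widehat A=\frac1n\sum_ih_i\,\phi_i\otimes\phi_i,\qquad\widehat A_E=\frac1n\sum_ih_i\,\phi_E(z_i)\otimes\phi_i,\qquad P=\frac1n\sum_ih_i^2\,y^{(i)}\otimes\phi_i.$$

Direct differentiation gives $\langle\phi_j,\phi_E(z_i)\rangle=-2\langle E,\Gamma(x^{(j)})\rangle\mathbf K_{ij}$. From (4) and this formula,

$$\Phi\widehat A_E=\langle E,M\rangle\,\Phi\widehat A,\qquad\langle E,\widehat M\rangle=\frac{\langle\widehat\Phi\widehat A_E,P\rangle}{\|P\|^2}.\tag{6}$$

Since $P$ estimates $\Phi\widehat A$, the algorithm solves an empirical version of the first identity by least squares.

## 6 Minimax Analysis

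The samples are independent copies of $(X,Y)$, where $Y=F(X)+\varepsilon$.

**Assumption 1 (Inputs).** $\mathbb E\|X\|^2\le\tau$, and $X=X_0+\sum_k\sqrt{\theta_k}\,\xi_ke_k$ for an orthonormal basis $(e_k)$ of $\mathcal X$ and numbers $\theta_k\ge0$. The variables $X_0,\xi_1,\xi_2,\dots$ are independent, and

$$\mathbb E\xi_k=0,\qquad\mathbb E\xi_k^2=1,\qquad\mathbb E|\xi_k|^5\le\kappa,\qquad \mathbb E\xi_k^4-(\mathbb E\xi_k^3)^2-1\ge1/\kappa.$$

The last condition keeps the scores away from two-point laws. Every Gaussian law qualifies, with arbitrary dependence among the $p$ functions. Note that $\sum_k\theta_k\le\tau$.

**Assumption 2 (Noise).** $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[e^{\|\varepsilon\|^2/\sigma^2}\mid X]\le2$.

The parameter class is

$$\mathcal F=\{(M,F):0\preceq M\preceq I,\ \|F\|_M\le R,\ \mathbb E\|F(X)\|^2\ge r^2\}.$$

Some $r>0$ is needed, because $F=0$ lies in every $\mathcal H_M$. With $\rho=2\tau R^2/r^2$, Markov's inequality gives

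$$\mathbb E\big[\|F(X)\|^2\,\mathbf 1\{\|X\|^2\le\rho\}\big]\ge r^2/2.\tag{7}$$

Constants $c,C>0$ depend only on $R,r,\sigma,\tau,\kappa$. Constants $C_p$ may also depend on $p$.

### 6.1 Error Bounds

For an operator $B$ on $\mathcal X$, write $B^{kl}=\langle e_k,Be_l\rangle$.

**Definition 6.1 (Information and Resolution).** For $s>0$ let $\omega_{kl}=s\theta_k\theta_l/(1+s\theta_k\theta_l)$, and define

$$I_s(\Delta)=\sum_{k,l}\omega_{kl}(\Delta^{kl})^2,\qquad|\Delta|_s=\max\{\|\Delta\|_{\rm op},I_s(\Delta)^{1/2}\},\qquad\delta_s(E)=\max_{\Delta\in\mathbb S,\ |\Delta|_s\le1}\langle E,\Delta\rangle.$$

We have $I_s(\Delta)\le s\tau^2\|\Delta\|_{\rm op}^2$, and $I_s\le I_{ts}\le tI_s$ for $t\ge1$. Therefore, for $s,t\ge1$,

$$\|E\|_*\le C\sqrt s\,\delta_s(E),\qquad\delta_{ts}(E)\le\delta_s(E)\le\sqrt t\,\delta_{ts}(E).\tag{8}$$

**Theorem 6.1 (Minimax rate).** Let Assumptions 1 and 2 hold with $X_0$ deterministic. Let $E\in\mathbb S$, $\lambda\ge1$ and $n\ge C\lambda$.

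(a) There is an estimator of $\langle E,M\rangle$, depending on the input law, whose error is at most $C\delta_{n/\lambda}(E)$ with probability at least $1-2e^{-\lambda}$, for every $(M,F)\in\mathcal F$.

(b) Suppose $r\le\frac12Re^{-\tau}\|T\|_{\rm op}^{1/2}$. There is a Gaussian noise satisfying Assumption 2 under which every estimator has error at least $c\,\delta_{n/\lambda}(E)$ with probability at least $e^{-\lambda}/4$, for some $(M,F)\in\mathcal F$. This remains true when $M$ is restricted to the form $L+D$, with $c$ depending also on $p$.

By (8), the two bounds match at every sufficiently small error probability.

**Theorem 6.2 (Optimality of Algorithm 1).** Let Assumption 2 hold.

(a) Under Assumption 1, let $(M,F)\in\mathcal F$, $E\in\mathbb S$, $\lambda\ge1$ and $n\ge C_p\lambda$. With probability at least $1-8e^{-\lambda}$,
$$|\langle E,\widehat M-M\rangle|\le C_p\,\delta_{n/\lambda}(E).$$
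The bound persists if the outputs are altered by arbitrary $\beta_i\in\mathcal Y$ with $\sum_i\|\beta_i\|^2\le\lambda\sigma^2$.

(b) Let $X$ have any law of full support, and let $0\ne F\in\mathcal H_M$. If $\lambda\to\infty$ and $\lambda/n\to0$, then $\widehat M\to M$ in probability.

The perturbations in (a) cover misspecification. A regression map within uniform distance $\eta$ of the model is handled by taking $\lambda\ge n\eta^2/\sigma^2$.

The proofs occupy Sections 6.2–6.4. In them, $E\neq0$, $s=n/\lambda$ and $\delta=\delta_s(E)$.

### 6.2 Estimating Averaged Hessians

The first step expresses a suitable averaged Hessian as a moment of the data.

**Lemma 6.3.** Under Assumption 1 there are a symmetric finite-rank operator $B$ and a polynomial $\psi$ in the scores with $\theta_k>0$ such that

$$\|B\|\le\delta,\qquad\|E-\operatorname{ptr}B\|_*\le2\delta,\qquad\mathbb E\psi^2\le Cs\delta^2.$$

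For every smooth Hilbert-valued $g$ whose derivatives of orders $0$ to $4$ are bounded by $b$,

$$\big\|\mathbb E[\psi g(X)]-\mathbb E\nabla^2g(X)[B]\big\|\le Cb\,\delta.$$

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 6.1(a).* Since $X_0$ is deterministic, $\psi$ is a function of $X$. Put

$$\nu_0=\mathbb E[Y\otimes\varphi_I(X)],\qquad\nu_1=\mathbb E[\psi\,Y\otimes\varphi_I(X)],\qquad t=\langle E,M+I\rangle.$$

The map $g=F\otimes\varphi_I$ is the image of the feature map $\varphi_M\otimes\varphi_I$ of $k_{M+I}$ under a linear map of operator norm at most $R$. Proposition 5.1 and Lemma 6.3 therefore give

$$\|\nu_1+2t\nu_0\|\le C\delta.$$

By (5) and (7), $R\|\nu_0\|\ge\langle\nu_0,\Theta'\rangle\ge e^{-\rho}r^2/2$.

Let $\hat\nu_0,\hat\nu_1$ be median-of-means estimates (Appendix A.1). With probability at least $1-2e^{-\lambda}$, their errors are at most $C/\sqrt s$ and $C\delta$ respectively. Then $\|\hat\nu_0\|\ge c$, because $s\ge C$. Also $|t|\le2\|E\|_*\le C\sqrt s\,\delta$ by (8), so $\|\hat\nu_1+2t\hat\nu_0\|\le C\delta$. Hence

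$$-\frac{\langle\hat\nu_1,\hat\nu_0\rangle}{2\|\hat\nu_0\|^2}-\operatorname{tr}E$$

is within $C\delta$ of $\langle E,M\rangle$. ∎

### 6.3 Estimating the Error of Algorithm 1

Algorithm 1 does not know $\psi$. We show that ridge regression finds weights at least as good. For a Hilbert–Schmidt operator $A$ on $\mathcal G$, let

$$V(A)=\min_{a_1,\dots,a_n\in\mathcal G}\Big\|A-\sum_i\phi_i\otimes a_i\Big\|^2+\lambda\sum_i\|a_i\|^2.\tag{9}$$

The function $\sqrt V$ is a seminorm, and $\sqrt{V(A)}\le\|A\|$.

**Proposition 6.4.** Let Assumption 2 hold, let $\|F\|_M\le R$, and allow perturbations $\beta_i$ as in Theorem 6.2(a). Conditionally on the inputs, with probability at least $1-4e^{-\lambda}$, we have $\|P-\Phi\widehat A\|\le3\sigma/\sqrt s$ and

$$\|P\|\,|\langle E,\widehat M-M\rangle|\le(e^{p/4}R+3\sigma)\sqrt{V(\widehat A_E)}+3\sigma\|E\|_*/\sqrt s.\tag{10}$$

*Proof.* Write $V=V(\widehat A_E)$. The normal equations of (9) give the minimizer $\hat{\mathbf a}=(\mathbf K+\lambda I)^{-1}(\widehat A_E^*\phi_i)_i$. Hence $\widehat\Phi\widehat A_E=\sum_ih_iy^{(i)}\otimes\hat a_i$. By (4),

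$$(\widehat\Phi-\Phi)\widehat A_E=\Phi\Big(\sum_i\phi_i\otimes\hat a_i-\widehat A_E\Big)+\sum_ih_i\varepsilon_i\otimes\hat a_i+\sum_ih_i\beta_i\otimes\hat a_i.$$

The first term has norm at most $\|\Phi\|\sqrt V$. The $\hat a_i$ depend only on the inputs and satisfy $\sum_i\|\hat a_i\|^2\le V/\lambda$. So the second term has norm at most $2\sigma\sqrt V$ with probability at least $1-2e^{-\lambda}$, by (13) in Appendix A.1. The third has norm at most $\sigma\sqrt V$, by Cauchy–Schwarz.

The same two bounds apply to $P-\Phi\widehat A=n^{-1}\sum_ih_i^2(\varepsilon_i+\beta_i)\otimes\phi_i$ and give the first claim. Finally, by (6), the left side of (10) is at most

$$\|\widehat\Phi\widehat A_E-\langle E,M\rangle P\|\le\|(\widehat\Phi-\Phi)\widehat A_E\|+\|E\|_*\|P-\Phi\widehat A\|.\qquad∎$$

Given $R$ and $\sigma$, everything in (10) except $M$ is computable. It is therefore a confidence interval for an edge weight, valid for arbitrary inputs.

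To bound $V$, we relate the summands of $\widehat A_E$ to a Hessian in $x$.

**Lemma 6.5.** Let $g(x)=h(z)\,\phi(z)\otimes\phi(z)$ with $z=z(x)$. Its derivatives of orders $0$ to $4$ are bounded by an absolute constant. There is a continuous map $c_E(z)\in\mathcal G$ with $\|c_E(z)\|\le C\|E\|_*$ such that, for all $x$ and all symmetric finite-rank $B$,

$$\Big\|h(z)\,\phi_E(z)\otimes\phi(z)-\phi(z)\otimes c_E(z)+\tfrac12\nabla^2g(x)[B]\Big\|\le C_p\big(\|B\|+\|E-\operatorname{ptr}B\|_*\big).\tag{11}$$

*Proof.* See Appendix A.3. ∎

**Lemma 6.6.** Under Assumption 1, if $\lambda\ge1$ and $n\ge9\lambda$, then $V(\widehat A_E)\le C_p\delta^2$ with probability at least $1-3e^{-\lambda}$.

*Proof.* Let $Z=z(X)$ and $A_E=\mathbb E\widehat A_E$. Take $\psi$ from Lemma 6.3 and set $a=c_E(Z)-\frac12\psi\,h(Z)\phi(Z)$. Lemmas 6.3 and 6.5, together with (8), give

$$\|A_E-\mathbb E[\phi(Z)\otimes a]\|\le C_p\delta,\qquad\mathbb E\|a\|^2\le Cs\delta^2.$$

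Let $a_i$ be the copy of $a$ attached to sample $i$. It need not be observable, since it only serves as a competitor in (9).

Form $q=\lceil8\lambda\rceil$ disjoint blocks of samples, each of size $m=\lfloor n/q\rfloor\ge s/18$. For a block $\mathcal B$ put

$$U_{\mathcal B}=\Big\|A_E-\frac1m\sum_{i\in\mathcal B}\phi_i\otimes a_i\Big\|^2+\frac1{m^2}\sum_{i\in\mathcal B}\|a_i\|^2.$$

Then $\mathbb EU_{\mathcal B}\le C_p\delta^2+2\mathbb E\|a\|^2/m\le u$, for a number $u=C_p\delta^2$. Call a block good if $U_{\mathcal B}\le4u$. Blocks are good independently with probability at least $3/4$. By Hoeffding's inequality, the number $q'$ of good blocks is at least $q/2$ with probability at least $1-e^{-q/8}\ge1-e^{-\lambda}$.

In (9), use the coefficients $a_i/(mq')$ on good blocks and zero elsewhere. Convexity gives $V(A_E)\le4u+4u\lambda/q'\le5u$.

The summands of $\widehat A_E$ have norm at most $C\|E\|_*/n$. So (13) and (8) give $\|\widehat A_E-A_E\|\le C\delta$ with probability at least $1-2e^{-\lambda}$. The triangle inequality for $\sqrt V$ completes the proof. ∎

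*Proof of Theorem 6.2.* By (4),

$$\|\Phi\|\,\|\Phi\widehat A\|\ge\langle\Phi,\Phi\widehat A\rangle=\frac1n\sum_ih_i^3\|F(x^{(i)})\|^2.$$

(a) By (7), the right side has mean at least $e^{-3(\rho+\rho^2)}r^2/2$. By Hoeffding's inequality, it is at least half this number with probability at least $1-e^{-\lambda}$ when $n\ge C\lambda$. On the event of Proposition 6.4, we then have $\|P\|\ge1/C_p$ once $s$ is large enough. Now combine (10), Lemma 6.6 and (8).

(b) The right side converges to a positive number, so by (10) it suffices to show $V(\widehat A_E)\to0$ in probability. We claim that $A_E$ lies in the closure of the linear space

$$\{\mathbb E[\phi(Z)\otimes a(X)]:\mathbb E\|a(X)\|^2<\infty\}.$$

Let $\Theta$ be orthogonal to this space. Then $\Theta^*\phi(z(x))=0$ almost surely, and hence for all $x$, by continuity and full support. So $\Theta$ is orthogonal to $g(x)$, to its derivatives, and to $\phi\otimes c_E$. Applying (11) with the operators $B_N$ from Proposition 5.1 and letting $N\to\infty$ gives $\langle\Theta,A_E\rangle=0$. This proves the claim.

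Choose $a$ that approximates $A_E$ within $\eta$, and use the coefficients $a(x^{(i)})/n$ in (9). Since $\lambda/n\to0$, the law of large numbers gives $V(\widehat A_E)^{1/2}\le\eta+o_P(1)$. As $\eta$ is arbitrary, the result follows. ∎

### 6.4 Lower Bound

A change of graph can be cancelled, on the directions that the data resolve, by a Hilbert–Schmidt quadratic form. The form $I_s$ measures the cost of this cancellation.

Let $y_1$ be a unit top eigenfunction of $T$. Let $\varepsilon=\frac\sigma2\zeta y_1$, with $\zeta$ standard normal and independent of $X$. This noise satisfies Assumption 2.

**Lemma 6.7.** Let the input law and $r$ be as in Theorem 6.1(b), and let $s>0$ be arbitrary. Suppose $\frac14I\preceq M_0,M_1\preceq I$ and $|M_1-M_0|_s\le c$. Then there are $F_0,F_1$ with $(M_j,F_j)\in\mathcal F$ whose sample laws have Kullback–Leibler divergence at most $n/s$. The map $F_0$ does not depend on $M_1$.

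*Proof.* The kernels are translation invariant, so we may assume $X_0=0$. Let $\Delta=M_1-M_0$, and define $A$ by $A^{kl}=\omega_{kl}\Delta^{kl}$. Then $\|A\|^2\le I_s(\Delta)\le c^2$. Put

$$Q(x)=\langle x,(\Delta-A)x\rangle,\qquad f_0(x)=\tfrac R2e^{-x^\top M_0x},\qquad f_1=f_0\,e^{\mathbb EQ(X)-Q},\qquad F_j=f_j\,T^{1/2}y_1.$$

*Norms.* Since $f_0=\frac R2k_{M_0}(0,\cdot)$, we have $\|F_0\|_{M_0}\le R/2$.

Let $\alpha_k$ be the eigenvalues of $M_1^{-1/2}AM_1^{-1/2}$. For small $c$, $\sum_k\alpha_k^2\le16c^2\le1/4$. Let $t_k$ be the coordinates of $M_1^{1/2}x$ in a corresponding eigenbasis. Then

$$f_1=\tfrac R2e^{\mathbb EQ}\prod_ke^{(\alpha_k-1)t_k^2}.$$

Expanding the exponential in $k_{M_1}$ shows that the functions $\prod_k(2^{m_k}/m_k!)^{1/2}t_k^{m_k}e^{-t_k^2}$, indexed by finitely supported $(m_k)$, are the coordinates of a feature map. The squared coefficients of $\prod_ke^{(\alpha_k-1)t_k^2}$ in this system sum to

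$$\prod_k\sum_{j\ge0}\binom{2j}{j}\frac{\alpha_k^{2j}}{4^j}=\prod_k(1-\alpha_k^2)^{-1/2}\le(4/3)^{1/2}.$$

Since $|\mathbb EQ|\le2c\tau$, we get $\|F_1\|_{M_1}\le R$ for small $c$.

*Signal.* The variables $\log f_0(X)$ and $\log f_1(X)$ have the same mean. Jensen's inequality gives $\mathbb Ef_j^2\ge\frac14R^2e^{-2\tau}$, so $\mathbb E\|F_j(X)\|^2\ge r^2$.

*Divergence.* As $0<f_j\le R$, we have $|f_1-f_0|\le R|Q-\mathbb EQ|$. The variables $\xi_k^2-1$ and $\xi_k\xi_l$ for $k<l$ are uncorrelated. Also $s\theta_k\theta_l(1-\omega_{kl})^2\le\omega_{kl}$. Hence

$$\operatorname{Var}Q(X)\le2\kappa\sum_{k,l}\theta_k\theta_l(1-\omega_{kl})^2(\Delta^{kl})^2\le2\kappa I_s(\Delta)/s.$$

The divergence equals $2n\sigma^{-2}\mathbb E\|F_1-F_0\|^2\le4\kappa R^2c^2\sigma^{-2}n/s$. This is at most $n/s$ for small $c$. ∎

*Proof of Theorem 6.1(b).* Let $\Delta$ attain $\delta_s(E)$. Take $M_0=I/2$ and $M_1=M_0+c\Delta$, with $c\le1/4$. The two values of $\langle E,M\rangle$ differ by $c\delta$, and the divergence is at most $\lambda$. By the two-point inequality of Appendix A.1, under one of the two laws the error is at least $c\delta/2$ with probability at least $e^{-\lambda}/4$.

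For graph-induced kernels, add to $M_0$ the Laplacian of the complete graph with weights $1/(4p)$, and take $c\le1/(4p)$. Both matrices then have nonpositive off-diagonal entries, nonnegative row sums, and spectrum in $[1/4,1]$. ∎

### 6.5 Learning the Graph by Joint Minimization

Saha & Balamurugan (2024) propose to minimize

$$J(F',L',D')=\sum_i\|y^{(i)}-F'(x^{(i)})\|^2+\lambda\|F'\|_{L'+D'}^2+\rho_L\sum_ix^{(i)\top}L'x^{(i)}+\rho_D\|D'\|^2.\tag{12}$$

Let $L'$ range over a compact set $\mathcal L_0$ of Laplacians, and $D'$ over a compact set $\mathcal D_0$ of positive definite diagonal matrices, with $L'+D'\preceq I$ throughout. Let $(\widetilde F,\widetilde L,\widetilde D)$ minimize $J$ up to an additive $O(\lambda)$. This tolerance also covers a fixed minimax concave penalty.

**Theorem 6.8.** Let Assumptions 1 and 2 hold, and fix $p$ and $(M,F)\in\mathcal F$. Suppose $\lambda\to\infty$, $\lambda=o(n)$ and $\rho_D=O(\lambda)$.

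(a) If $M\in\mathcal L_0+\mathcal D_0$, $\lambda\ge\sqrt n$ and $\rho_L=O(\lambda/n)$, then
$$\langle E,\widetilde L+\widetilde D-M\rangle=O_P(\delta_{n/\lambda}(E)).$$

(b) If $\rho_L>0$ is fixed and $T$ is injective, then $\widetilde L$ converges in probability to the set of minimizers over $\mathcal L_0$ of
$$\ell(L')=\sum_{i<j}w'_{ij}\,\mathbb E\|X_i-X_j\|^2,$$
where $w'_{ij}$ are the edge weights of $L'$.

*Proof.* See Appendix A.4. ∎

The criterion in (b) does not involve the outputs. If $\mathcal L_0$ consists of all Laplacians with a given trace, as in the source paper, then in the limit all weight goes to the closest pairs of inputs, whatever the true graph is.

## 7 Examples

In this section the conditions of Theorem 6.1(b) hold. Let $\Sigma=\sum_k\theta_ke_k\otimes e_k$, and let $\Pi$ project onto the closure of its range.

**Corollary 7.1.** The functional $\langle E,M\rangle$ can be estimated consistently, uniformly over $\mathcal F$, if and only if $\langle E,\Delta\rangle=0$ for every $\Delta\in\mathbb S$ with $\Pi\Delta\Pi$ Hilbert–Schmidt. For $E\ne0$ we always have $n^{1/4}\delta_n(E)\to\infty$.

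*Proof.* As $s\to\infty$, $I_s(\Delta)$ increases to $\|\Pi\Delta\Pi\|^2$. If this limit is finite for some $\Delta$ with $\langle E,\Delta\rangle\ne0$, then $\delta_s(E)$ stays bounded away from zero. Conversely, any limit point of the maximizers in Definition 6.1 satisfies $\|\Pi\Delta\Pi\|\le1$. So the stated condition gives $\delta_s(E)\to0$. Theorem 6.1 now yields the first claim.

Next, $\omega_{kl}/\sqrt s\le(\theta_k+\theta_l)/4$, and the left side tends to zero. Dominated convergence gives $I_s(E)=o(\sqrt s)$. Finally, $\delta_s(E)\ge\|E\|^2/|E|_s$. ∎

The first claim resembles the Feldman–Hájek criterion, although $F$ here is a fixed map.

For explicit rates, fix an orthonormal basis of $L^2([0,1])$. Let $\Sigma_0$ act diagonally in this basis on each input function, with eigenvalues $\vartheta_{ik}$ on the $i$-th. Assume $b^{-1}\Sigma_0\preceq\Sigma\preceq b\Sigma_0$. Constants may now depend on $b$ and on the decay exponents.

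**Corollary 7.2.** The minimax rate for the edge weight $w_{ij}$ is $\min\{1,N_{ij}(n)^{-1/2}\}$, where

$$N_{ij}(s)=\sum_k\min\{1,s\vartheta_{ik}\vartheta_{jk}\}.$$

*Proof.* Minimizing entry by entry over symmetric Hilbert–Schmidt $A$ gives

$$I_s(\Delta)=\min_A\big\{\|A\|^2+s\operatorname{tr}[\Sigma(\Delta-A)\Sigma(\Delta-A)]\big\}.$$

This expression is monotone in $\Sigma$. Replacing $\Sigma$ by $\Sigma_0$ therefore changes it by a factor of at most $b^2$, and so $I_s(\Delta)\asymp\sum_{i,j}N_{ij}(s)\Delta_{ij}^2$. Now maximize $|\Delta_{ij}|$ subject to $|\Delta|_s\le1$. ∎

| Inputs | Minimax rate for $w_{ij}$ |
|---|---|
| $\vartheta_{ik}\asymp k^{-a_i}$ with $a_i>1$ | $n^{-1/(2a_i+2a_j)}$ |
| Brownian motions with a nonsingular correlation matrix | $n^{-1/8}$ |
| Exponentially decaying eigenvalues | $(\log n)^{-1/2}$ |
| Inputs spanned by $d$ basis functions | $d^{-1/2}$ as $n\to\infty$ |

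Rough inputs thus make the graph easier to learn.

Finally, let $p$ grow with $\vartheta_{ik}=k^{-a}/p$, $a>1$. This normalization keeps the total variance bounded, so the kernel does not degenerate.

**Corollary 7.3.** Let $p\ge6$ and $0<w\le c$. Consider graph-induced members of $\mathcal F$ whose nonzero edge weights are at least $w$.

- If $n\ge Cp^2w^{-4a}\log p$, the edge set can be recovered exactly with probability at least $1-1/p$.
- If $n\le cp^2w^{-4a}\log p$, every method fails with probability at least $1/2$ for some graph with a single edge.

*Proof.* Here $N_{ij}(s)\le C(s/p^2)^{1/(2a)}$, with a matching lower bound for $s\ge p^2$.

For the first claim, apply Theorem 6.1(a) to each pair with $\lambda=3\log p$. Threshold the estimates at $w/2$ and take a union bound.

For the second, let $M_0=I/2$ and $s=5n/\log p$. Adding one edge of weight $w$ changes $M_0$ by a matrix $\Delta$ with $|\Delta|_s\le Cw\max\{1,N_{ij}(s)^{1/2}\}$. This is small enough for Lemma 6.7. We obtain $\binom p2$ laws, each within divergence $\frac15\log p$ of a common law. Fano's inequality gives the claim. ∎

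## 8 Conclusion

The graph of a graph-induced OVK is a well-defined statistical parameter because the inputs are infinite-dimensional. Its minimax estimation error is $\delta_n$, and for fixed $p$ one ridge regression attains this rate.

Three limitations remain. Our constants for Algorithm 1 grow exponentially in $p$, whereas the estimator with $p$-free constants uses the input law. Theorem 6.8 concerns approximate global minimizers and not the iterates of alternating minimization, and we do not claim that its rate is sharp. We report no experiments.

### Broader Impact Statement

Learned edges may be read as scientific findings. The lower bounds show that weak edges need very large samples, and Proposition 6.4 offers a way to check whether an edge is supported by the data.

## A Appendix

### A.1 Probabilistic Tools

**Concentration.** For independent centered Hilbert-valued $\zeta_i$ and $t>0$, Pinelis (1994, Theorem 3.1) gives

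$$\mathbb P\Big(\Big\|\sum_i\zeta_i\Big\|\ge u\Big)\le2e^{-tu}\prod_i\mathbb E\big(e^{t\|\zeta_i\|}-t\|\zeta_i\|\big).$$

If $\mathbb Ee^{\|\zeta_i\|^2/\sigma_i^2}\le2$, the $i$-th factor is at most $e^{t^2\sigma_i^2}$. For $t\sigma_i\le1$ this follows from $e^v-v\le e^{v^2}$ and Jensen's inequality. For $t\sigma_i>1$ it follows from $tv\le t^2\sigma_i^2/4+v^2/\sigma_i^2$. Optimizing over $t$ gives

$$\mathbb P\Big(\Big\|\sum_i\zeta_i\Big\|>2\Big(\lambda\sum_i\sigma_i^2\Big)^{1/2}\Big)\le2e^{-\lambda}.\tag{13}$$

**Median of means** (Minsker, 2015). Given $n\ge C\lambda$ independent copies of a Hilbert-valued $\zeta$, with $\lambda\ge1$, the geometric median of block means is within $C(\lambda\mathbb E\|\zeta\|^2/n)^{1/2}$ of $\mathbb E\zeta$ with probability at least $1-e^{-\lambda}$. Here $C$ is absolute.

**Testing** (Tsybakov, 2009, Chapter 2). For two laws at divergence at most $\lambda$, the two error probabilities of any test sum to at least $e^{-\lambda}/2$. For $m$ laws, each within divergence $\lambda$ of a common law, the average probability of misidentification is at least $1-(\lambda+\log2)/\log m$.

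### A.2 Proof of Lemma 6.3

**Choice of $B$.** The map $\Delta\mapsto(\Delta,(\sqrt{\omega_{kl}}\Delta^{kl})_{k,l})$ embeds $(\mathbb S,|\cdot|_s)$ isometrically in $(\mathbb S,\|\cdot\|_{\rm op})\times\ell^2$ with the maximum norm. By the Hahn–Banach theorem there are $E'\in\mathbb S$ and a symmetric array $\gamma$ with $\|E'\|_*+\|\gamma\|_{\ell^2}\le\delta$ and

$$\langle E,\Delta\rangle=\langle E',\Delta\rangle+\sum_{k,l}\gamma_{kl}\sqrt{\omega_{kl}}\,\Delta^{kl}\qquad\text{for all }\Delta\in\mathbb S.$$

Let $B^{kl}=\gamma_{kl}\sqrt{\omega_{kl}}$ for $k,l\le N$, and $B^{kl}=0$ otherwise. Then $\|B\|\le\delta$, and $\operatorname{ptr}B\to E-E'$ as $N\to\infty$. Fix $N$ with $\|E-\operatorname{ptr}B\|_*\le2\delta$. All sums below run over indices at most $N$ with positive $\theta$, since the other entries of $B$ vanish.

**Choice of $\psi$.** Let $v_k=\mathbb E\xi_k^4-(\mathbb E\xi_k^3)^2-1$ and $\chi_k=2(\xi_k^2-\xi_k\mathbb E\xi_k^3-1)/v_k$. Then

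$$\mathbb E\chi_k=\mathbb E\chi_k\xi_k=0,\qquad\mathbb E\chi_k\xi_k^2=2,\qquad\mathbb E\chi_k^2\le4\kappa,\qquad\mathbb E|\chi_k||\xi_k|^3\le C.$$

Define

$$\psi=\sum_k\frac{B^{kk}}{\theta_k}\chi_k+\sum_{k\ne l}\frac{B^{kl}}{\sqrt{\theta_k\theta_l}}\xi_k\xi_l.$$

The variables $\chi_k$ and $\xi_k\xi_l$ for $k<l$ are orthogonal, and $\omega_{kl}\le s\theta_k\theta_l$. Hence $\mathbb E\psi^2\le Cs\delta^2$.

By scaling, assume $b=1$. Write $g_{kl}=\nabla^2g[e_k,e_l]$.

**Diagonal terms.** Let $X'=X-\sqrt{\theta_k}\xi_ke_k$, which is independent of $\xi_k$. A second-order Taylor expansion at $X'$ gives

$$\theta_k^{-1}\mathbb E[\chi_kg(X)]=\mathbb Eg_{kk}(X')+O(\sqrt{\theta_k})=\mathbb Eg_{kk}(X)+O(\sqrt{\theta_k}).$$

The total diagonal error is at most $C\sum_k|B^{kk}|\sqrt{\theta_k}\le C\sqrt\tau\|B\|$.

**Off-diagonal terms.** Let $\xi_k^*$ have the zero-bias density $t\mapsto\mathbb E[\xi_k\mathbf 1\{\xi_k>t\}]$, independently of everything else. It satisfies $\mathbb E[\xi_kf(\xi_k)]=\mathbb Ef'(\xi_k^*)$ for Lipschitz $C^1$ functions $f$, and $\mathbb E|\xi_k^*|=\frac12\mathbb E|\xi_k|^3$.

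The vectors $U_k=\sqrt{\theta_k}(\xi_k^*-\xi_k)e_k$ are independent of each other, and $\mathbb E\|U_k\|\le C\sqrt{\theta_k}$. Applying the identity in coordinates $k$ and $l$ gives

$$(\theta_k\theta_l)^{-1/2}\,\mathbb E[\xi_k\xi_lg(X)]=\mathbb Eg_{kl}(X+U_k+U_l).$$

By the bound on $\nabla^4g$,

$$g_{kl}(X+U_k+U_l)-g_{kl}(X)=[g_{kl}(X+U_k)-g_{kl}(X)]+[g_{kl}(X+U_l)-g_{kl}(X)]+r_{kl},$$

where $\|r_{kl}\|\le\|U_k\|\|U_l\|$. The remainders contribute at most $C\sum_{k,l}|B^{kl}|\sqrt{\theta_k\theta_l}\le C\tau\|B\|$.

For the first bracket we sum over $l$ before taking norms:

$$\sum_{l\ne k}B^{kl}[g_{kl}(X+U_k)-g_{kl}(X)]=\big(\nabla^2g(X+U_k)-\nabla^2g(X)\big)\Big[e_k,\sum_{l\ne k}B^{kl}e_l\Big].$$

This has norm at most $\|U_k\|\|Be_k\|$. Taking expectations and summing over $k$ gives at most $C\sqrt\tau\|B\|$. The second bracket is symmetric. The total error is therefore at most $C\|B\|\le C\delta$. ∎

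### A.3 Proof of Lemma 6.5

Write $g=\Psi\circ z$, where $\Psi(z)=h(z)\,\phi(z)\otimes\phi(z)$. The map $\Psi$ has the same inner products as $e^{-\|z\|^2+2\mathrm iW(z)}$, with $W$ isonormal on $\mathcal X\oplus\mathbb S$. We may therefore compute norms in this representation.

It gives $\|\nabla^j\Psi(z)\|\le C(1+\|z\|)^jh(z)$ for $j\le4$. The map $z(x)$ is quadratic, with $\|\nabla z\|\le1+2\|x\|$ and $\|\nabla^2z\|\le2$. The factor $h$ dominates every polynomial in $\|z\|$, so the chain rule bounds the derivatives of $g$.

For a symmetric finite-rank $Q=\sum_jq_jf_j\otimes f_j$,

$$\nabla^2\Psi[Q]=\Big(-4\sum_jq_jW(f_j)^2-8\mathrm iW(Qz)+4\langle z,Qz\rangle-2\operatorname{tr}Q\Big)\Psi.$$

The sum over $j$ has mean $\operatorname{tr}Q$ and variance $2\|Q\|^2$. Hence

$$\|\nabla^2\Psi[Q]+6(\operatorname{tr}Q)\Psi\|\le C(1+\|z\|)^2h(z)\|Q\|.$$

Let $Q=(\nabla z)B(\nabla z)^*$. The chain rule gives

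$$\nabla^2g(x)[B]=\nabla^2\Psi[Q]+2\partial_{\operatorname{ptr}B}\Psi.$$

The operator $(\nabla z)^*\nabla z-I=(\nabla\Gamma)^*\nabla\Gamma$ has rank at most $p^2$ and operator norm at most $4\|x\|^2$. Therefore

$$\|Q\|\le(1+4\|x\|^2)\|B\|,\qquad|\operatorname{tr}Q-\operatorname{tr}B|\le4p\|x\|^2\|B\|.$$

Put $\Lambda_E=2\partial_E\Psi-6(\operatorname{tr}E)\Psi$. It is linear in $E$, and $\|\Lambda_E\|\le C\|E\|_*$. Since $\operatorname{tr}B=\operatorname{tr}\operatorname{ptr}B$, the preceding bounds give

$$\|\nabla^2g(x)[B]-\Lambda_E\|\le C_p\big(\|B\|+\|E-\operatorname{ptr}B\|_*\big).$$

Finally, the product rule and the definition of $\phi_E$ give

$$\partial_E\Psi=-h\,\phi_E\otimes\phi+\phi\otimes h\big(\partial_E\phi-4\langle E,S\rangle\phi\big).$$

Set $c_E=h\big(\partial_E\phi-(4\langle E,S\rangle+3\operatorname{tr}E)\phi\big)$. Then $\|c_E\|\le C\|E\|_*$ and $h\,\phi_E\otimes\phi-\phi\otimes c_E=-\frac12\Lambda_E$. This proves (11). ∎

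### A.4 Proof of Theorem 6.8

**A uniform noise bound.** Choose $\alpha>0$ such that the bounded convex open set $\mathcal O=\{\alpha I\prec M'\prec2I\}$ contains $\mathcal L_0+\mathcal D_0$. Put

$$U(M')=\sum_{i,j}k_{M'}(x^{(i)},x^{(j)})\langle\varepsilon_i,T\varepsilon_j\rangle.$$

On $\mathcal O$, derivatives of $k_{M'}$ of order $m$ in $M'$ are bounded by $\sup_{t\ge0}t^me^{-\alpha t}$. Given the inputs, the terms with $i<j$ are centered and uncorrelated. So every derivative of $U$ has second moment $O(n^2)$, uniformly on $\mathcal O$. The Sobolev embedding on $\mathcal O$ then gives $\sup_{\mathcal O}U=O_P(n)$.

By the reproducing property, $|\sum_i\langle\varepsilon_i,F'(x^{(i)})\rangle|\le U(M')^{1/2}\|F'\|_{M'}$. Write $\widetilde M=\widetilde L+\widetilde D$ and $d=\sum_i\|\widetilde F(x^{(i)})-F(x^{(i)})\|^2$. Expanding the squares in (12) and using $2ab\le\frac\lambda2a^2+\frac2\lambda b^2$ gives

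$$J(\widetilde F,\widetilde L,\widetilde D)-\sum_i\|\varepsilon_i\|^2\ge d+\frac\lambda2\|\widetilde F\|_{\widetilde M}^2+\rho_L\sum_ix^{(i)\top}\widetilde Lx^{(i)}-O_P\Big(\frac n\lambda+\sqrt n\Big).\tag{14}$$

**Part (a).** Comparison with the true triple shows that the left side of (14) is at most $O_P(\lambda)$. Hence $d=O_P(\lambda)$ and $\|\widetilde F\|_{\widetilde M}=O_P(1)$.

Let $\widetilde\Phi$ be the lift of $\widetilde F$ from Lemma 5.2, and put $\Theta=\widetilde\Phi-\Phi$. Then $\|\Theta\|=O_P(1)$ and $\sum_i\|\Theta\phi_i\|^2\le d$. Applying the first identity in (6) to both lifts gives

$$\langle E,\widetilde M-M\rangle\,\Phi\widehat A=\Theta\widehat A_E-\langle E,\widetilde M\rangle\,\Theta\widehat A.$$

Using the minimizer of (9) and Lemma 6.6,

$$\|\Theta\widehat A_E\|\le V(\widehat A_E)^{1/2}\big(\|\Theta\|+\sqrt{d/\lambda}\big)=O_P(\delta).$$

Also $\|E\|_*\|\Theta\widehat A\|\le\|E\|_*\sqrt{d/n}=O_P(\delta)$, by (8). The proof of Theorem 6.2 shows that $\|\Phi\widehat A\|$ is bounded away from zero with probability tending to one. This proves (a).

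**Part (b).** Let $L_\circ$ minimize $\ell$ over $\mathcal L_0$. Fix $D_\circ\in\mathcal D_0$ and put $M_\circ=L_\circ+D_\circ$. Let $\mu$ be the law of $X$.

We first check that $\mathcal H_{M_\circ}$ is dense in $L^2(\mu;\mathcal Y)$. Suppose $u$ is orthogonal to it. Since $M_\circ$ is invertible, for every $y$ the finite signed measure $e^{-x^\top M_\circ x}\langle u(x),Ty\rangle\mu(dx)$ has vanishing Laplace transform. By analytic continuation along lines, its Fourier transform vanishes, so the measure is zero. As $T$ has dense range, $u=0$.

Given $\eta>0$, choose $F_\circ\in\mathcal H_{M_\circ}$ with $\mathbb E\|F_\circ(X)-F(X)\|^2\le\eta$. Comparison with $(F_\circ,L_\circ,D_\circ)$ bounds the left side of (14) by $n(\eta+\rho_L\ell(L_\circ)+o_P(1))$.

Since $n^{-1}\sum_i\Gamma(x^{(i)})\to\mathbb E\Gamma(X)$ and $\mathcal L_0$ is compact, the right side of (14) is at least $n(\rho_L\ell(\widetilde L)-o_P(1))$. As $\eta$ is arbitrary, $\ell(\widetilde L)\to\ell(L_\circ)$ in probability. Continuity of $\ell$ and compactness of $\mathcal L_0$ finish the proof. ∎
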